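# Minimax Distributed Kalman Filtering under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state prediction over a sensor network when the actual model departs from a nominal linear Gaussian model, with nondegenerate noise, by an expected Kullback-Leibler divergence of at most $c$ per time step. The cost is the long-run mean square error averaged over the nodes, and protocols are restricted only by communication delays. For every $c>0$, the minimax cost is finite if and only if each node can detect the state from the sensors that reach it. It is then attained by a linear time-invariant predictor. For strongly connected networks, a finite convex program gives a stable Kalman-like minimax predictor and a least favorable model. For a general delay pattern, a finite-dimensional linear minimax predictor exists for all detectable models and all tolerances if and only if the sets of sensors reaching the nodes are totally ordered by inclusion. Finally, for identical sensors on a connected undirected graph, a diffusion filter is asymptotically minimax as $c\to\infty$. In an example with $N$ nodes, the existing robust diffusion filter loses a factor of at least order $\min(c,N)$, whatever its local tolerances.

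## I. Introduction

The nodes of a sensor network must often track a common state while communicating only with their neighbors. Consensus and diffusion Kalman filters [2], [3] do so on the basis of a nominal model. For a single estimator, errors in that model can be handled by playing against an opponent who chooses the model in a Kullback-Leibler ball. This leads to risk-sensitive filters [4]–[6].

Zorzi [1] brought this approach to networks. Each node runs the robust filter of [5] on the data of its neighborhood, and the resulting predictions are averaged. The steady-state error is studied under the least favorable model of the centralized filter, for small tolerances and under local observability. Later work tunes the local tolerances [7]. An event-triggered variant has bounded error under collective observability, for an invertible state matrix, small tolerances and the same centralized opponent [8].

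These works leave the game of the network itself unsolved: which protocol minimizes the worst-case average error, and is it a Kalman-like recursion? Without uncertainty, each node should simply compute its own conditional mean. With uncertainty the nodes are coupled, because one model must be chosen against all of them. The worst-case cost therefore depends on how their errors are correlated.

We solve this game for time-invariant nominal models with nondegenerate noise, the long-run average cost, and a bound on the expected divergence at each step. Predictors may be nonlinear, messages may be of any size, and the perturbations may be non-Gaussian and depend on the past. Under the necessary detectability condition, we prove the following.

1. For a strongly connected network and every tolerance, there is a saddle point formed by a stable Kalman-like predictor and a Gauss-Markov model. Both come from a finite convex program (Theorem III.1).
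2. For every delay pattern, the game has a value and a unique linear time-invariant minimax predictor (Proposition IV.2).
3. This predictor has finite order if the sets of sensors reaching the nodes form a chain. For **every** other pattern, there are a model and a tolerance for which no finite-dimensional linear recursion is minimax, even with time-varying gains (Theorem IV.3).
4. For identical sensors on a connected undirected graph, a diffusion filter with a suitable common gain is minimax up to an explicit factor that tends to one as the tolerance grows (Proposition IV.4). The algorithm of [1] does not have this property (Section V).

Several ingredients have precedents. The duality between relative entropy and exponential cost is classical [6], and worst-case spectra like those of Proposition IV.1 appear in [4], [17]. Static Gaussian teams with exponential cost are treated in [11]. We borrow the relaxation of a Riccati equation inside a log-determinant program from rate-distortion theory [16]. The separation of old common data from recent local data is standard, and is used for suboptimal $H_\infty$ design with delays in [12].

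The closest work on finite order concerns structured control. Scherer [13] gives finite-order $H_\infty$ designs for nested structures, and Lessard [14] treats the two-player minimum-entropy problem. Megretski [15] constructs structured $H_\infty$ model matching problems without a rational optimum. Theorem IV.3 gives a complete classification of delay patterns for the filtering game. Recent centralized results cover finite-horizon control with independent noises in Kullback-Leibler balls [9] and Wasserstein-robust filtering [10].

Section II states the problem. Section III treats strongly connected networks, and Section IV treats general patterns and diffusion. Section V contains the example, and Section VI concludes.

## II. Background

The nominal model of a network with $N$ nodes is
$$
x_{t+1}=Ax_t+Bw_t,\qquad y_{k,t}=C_kx_t+D_kv_{k,t},\qquad k=1,\dots,N, \tag{1}
$$
with $x_t\in\mathbb R^n$ and $y_{k,t}\in\mathbb R^p$. As in [1], $B$ and the $D_k$ are square and invertible. We stack the outputs as $y_t=Cx_t+Dv_t$ and write $Y_t=\{y_0,\dots,y_t\}$. Nominally, $u_t=(w_t,v_t)\in\mathbb R^q$ is white with standard normal density $\phi$.

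An *actual model* $\mathbb P$ keeps (1) and changes the law of the noise. It consists of a filtration $\mathcal F_t$, a square integrable $\mathcal F_0$-measurable $x_0$, and $\mathcal F_{t+1}$-measurable vectors $u_t$ with conditional densities $\tilde\phi_t$ given $\mathcal F_t$. For a tolerance $c>0$, the ambiguity set is
$$
\mathbb B=\{\mathbb P:\ \tilde{\mathbb E}[\log(\tilde\phi_t/\phi)(u_t)]\le c\ \text{ for all }t\ge0\}.
$$
Let $\mathbb B_j\subset\mathbb B$ contain the models for which this bound holds conditionally on $Y_{t-j}$, almost surely. The constraint in [1], [5] is that of $\mathbb B_1$.

Finite divergence makes $u_t$ square integrable. If $M$ is invertible and $a$ is square integrable and $\mathcal F_t$-measurable, every model in $\mathbb B$ satisfies
$$
\tilde{\mathbb E}\|u_t\|^2-\tilde{\mathbb E}\|Mu_t+a\|^2\le 2c-\log\det(M^\top M). \tag{2}
$$
Indeed, the divergence of $\tilde\phi_t$ from the density $|\det M|\,\phi(Mu+a)$ is nonnegative.

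The network is described by delays $d_{lk}\in\{0,1,\dots,\infty\}$. A *predictor* $g$ specifies each $\hat x_{k,t+1}$ as a measurable function of
$$
\{y_{l,s}:\ 1\le l\le N,\ 0\le s\le t-d_{lk}\}.
$$
For instance, $r$ communication rounds per step on a graph allow $d_{lk}=\max(\lceil \operatorname{dist}(l,k)/r\rceil-1,0)$. Infinite delays describe missing paths or limits on relaying.

Let $\mathcal R_k=\{l:d_{lk}<\infty\}$. The pattern is *strongly connected* if all delays are finite. It is *nested* if the sets $\mathcal R_k$ are totally ordered by inclusion. Let $d$ be the largest finite delay, or zero if there is none, and put
$$
\delta=\max(d-1,0),\qquad \nu=n+\delta Np .
$$

The performance index of [1] is $\overline{\mathrm{MSD}}_t=N^{-1}\sum_k\tilde{\mathbb E}\|x_t-\hat x_{k,t}\|^2$. We study
$$
J^\star=\inf_g\sup_{\mathbb P\in\mathbb B}J(g,\mathbb P),\qquad 
J(g,\mathbb P)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\overline{\mathrm{MSD}}_t . \tag{3}
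$$
Unlike the stagewise game of [5], this game accounts for the effect of a perturbation on later errors. We write $e_t=N^{-1/2}\operatorname{col}_k(x_{t+1}-\hat x_{k,t+1})$.

Call the model *detectable for the pattern* if $(A,\operatorname{col}_{l\in\mathcal R_k}C_l)$ is detectable for every $k$. This is necessary for $J^\star<\infty$. To see it, take the nominal model with $x_0=0$ and give node $k$ the sensors in $\mathcal R_k$ without delay. Its Riccati iterates are increasing. If they are bounded, their limit satisfies $P\ge A_GPA_G^\top+BB^\top$ for an observer matrix $A_G$, which is therefore Schur stable. Otherwise their trace tends to infinity. We assume detectability from now on.

## III. Minimax distributed Kalman filter

In this section the pattern is strongly connected. At time $t$ every node knows $Y_{t-\delta-1}$. Node $k$ also knows the vector $y^{loc}_{k,t}$ that stacks the $y_{l,s}$ with $t-\delta\le s\le t-d_{lk}$. Define
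$$
\xi_t=(x_t,y_{t-1},\dots,y_{t-\delta})\in\mathbb R^\nu,\qquad \zeta_t=(\xi_t,u_t).
$$
By (1), there are constant matrices such that
$$
\xi_t=X\zeta_t,\quad u_t=U\zeta_t,\quad \xi_{t+1}=\mathcal A\zeta_t,\quad x_{t+1}=\mathcal A_x\zeta_t,\quad y_{t-\delta}=\mathcal C\zeta_t,\quad y^{loc}_{k,t}=\mathcal C_k\zeta_t .
$$
The matrices $\mathcal C$ and $\mathcal C_k$ have full row rank.

For $\zeta\sim\mathcal N(0,\Sigma)$, denote the conditional covariance of $Z\zeta$ given $Z'\zeta$ by
$$
\Sigma[Z|Z']=\min_G\,(Z-GZ')\Sigma(Z-GZ')^\top , \tag{4}
$$
where the minimum is in the positive semidefinite order. This function of $\Sigma$ is concave, monotone and upper semicontinuous. Where $Z'\Sigma Z'^\top>0$, it is differentiable, and its derivative is obtained by holding the minimizer $G$ fixed.

Consider the convex program
$$
\begin{aligned}
\max_{\Sigma\ge0}\quad&\frac1N\sum_{k=1}^N\operatorname{tr}\Sigma[\mathcal A_x|\mathcal C_k]\\
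\text{s.t.}\quad& X\Sigma X^\top\le\Sigma[\mathcal A|\mathcal C],\\
&\operatorname{tr}(U\Sigma U^\top)-q-\log\det\Sigma[U|X]\le2c .
\end{aligned}\tag{5}
$$
Let $\Sigma$ be a maximizer of largest trace; its existence is proved below. Let $G$, $G_k$ and $H$ be the minimizers in (4) for $[\mathcal A|\mathcal C]$, $[\mathcal A_x|\mathcal C_k]$ and $[U|X]$, respectively. Set
$$
P=X\Sigma X^\top,\quad K=\Sigma[U|X],\quad \mathcal M=\mathcal A-G\mathcal C,\quad \mathcal E=N^{-1/2}\operatorname{col}_k(\mathcal A_x-G_k\mathcal C_k).
$$

**Algorithm 1 (minimax distributed Kalman filter).** Start from $\hat\xi_0=0$, with $y_s=0$ for $s<0$. Node $k$ computes
$$
\begin{aligned}
\text{local step:}\quad&\hat x_{k,t+1}=\mathcal A_xX^\top\hat\xi_t+G_k(y^{loc}_{k,t}-\mathcal C_kX^\top\hat\xi_t),\\
\text{common step:}\quad&\hat\xi_{t+1}=\mathcal AX^\top\hat\xi_t+G(y_{t-\delta}-\mathcal CX^\top\hat\xi_t).
\end{aligned}
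$$
The common step can be carried out at time $t+1$. Since $\hat\xi_t$ depends only on $Y_{t-\delta-1}$, the algorithm respects the delays.

We also define a model $\mathbb P^\star$. With $\varepsilon_t$ standard white Gaussian noise independent of $\xi_0$, let
$$
\tilde\xi_0=\xi_0\sim\mathcal N(0,P),\qquad u_t=H\tilde\xi_t+K^{1/2}\varepsilon_t,\qquad \tilde\xi_{t+1}=\mathcal M\tilde\zeta_t, \tag{6}
$$
where $\tilde\zeta_t=(\tilde\xi_t,u_t)$. In this model, the entries $y_{-1},\dots,y_{-\delta}$ of $\xi_0$ are auxiliary variables that the nodes do not see.

**Theorem III.1.** *Let the pattern be strongly connected, $(A,C)$ detectable and $c>0$. Then (5) has a maximizer of largest trace, and its optimal value is $J^\star$. Moreover:*

1. *There is a constant $b_0$ such that, under every model in $\mathbb B$ and for every $T$, Algorithm 1 satisfies $\sum_{t=1}^T\overline{\mathrm{MSD}}_t\le TJ^\star+b_0\tilde{\mathbb E}\|x_0\|^2$.*
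2. *The model $\mathbb P^\star$ belongs to $\mathbb B_{\delta+1}$. Under it, every predictor satisfies $\overline{\mathrm{MSD}}_t\ge J^\star$ for all $t\ge1$.*
3. *The state matrix $\mathcal MX^\top$ of Algorithm 1 is Schur stable.*

*Proof.* **Existence.** The matrix
$$
\operatorname{diag}(\epsilon I_n,\ \epsilon I_{Np},\ \epsilon^2I_{Np},\dots,\epsilon^\delta I_{Np},\ I_q)
$$
is strictly feasible for small $\epsilon>0$, and its objective value is positive.

Since $\Sigma[U|X]\le U\Sigma U^\top$, the second constraint bounds $U\Sigma U^\top$. The pair $(\mathcal AX^\top,\mathcal CX^\top)$ is $(A,C)$ followed by a delay line, so it is detectable. Choose $G_0$ and a Euclidean norm in which $(\mathcal A-G_0\mathcal C)X^\top$ has norm $a<1$. For $(\xi,u)\sim\mathcal N(0,\Sigma)$, the first constraint and (4) give
$$
(\mathbb E\|\xi\|^2)^{1/2}\le a(\mathbb E\|\xi\|^2)^{1/2}+\text{const}\cdot(\mathbb E\|u\|^2)^{1/2}.
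$$
The feasible set is therefore bounded. By upper semicontinuity, the maximizers form a nonempty compact set. Take one of largest trace, and call the optimal value $\bar J>0$.

Let $S=\Sigma[\mathcal A|\mathcal C]-P\ge0$. By monotonicity, $\Sigma+X^\top SX$ is also feasible and optimal. Hence $S=0$, that is,
$$
\mathcal M\Sigma\mathcal M^\top=P. \tag{7}
$$

**Lower bound.** Under (6), let $\mathcal G_t=\sigma(y_s:-\delta\le s<t-\delta)$. We claim that $\tilde\zeta_t\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal G_t$, and that $\zeta_t-\tilde\zeta_t$ is $\mathcal G_t$-measurable.

This holds at $t=0$. If it holds at $t$, then $\mathcal G_{t+1}$ is generated by $\mathcal G_t$ and $\mathcal C\tilde\zeta_t$. The regression residual $\mathcal M\tilde\zeta_t$ is independent of these and has covariance $P$ by (7). Also,
$$
\xi_{t+1}-\tilde\xi_{t+1}=\mathcal A(\zeta_t-\tilde\zeta_t)+G\mathcal C\tilde\zeta_t .
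$$
This proves the claim at $t+1$.

The data of node $k$ are determined by $\mathcal G_t$ and $\mathcal C_k\tilde\zeta_t$. Its mean square error is thus at least $\operatorname{tr}\Sigma[\mathcal A_x|\mathcal C_k]$, and $\overline{\mathrm{MSD}}_{t+1}\ge\bar J$. The log-likelihood ratio at time $t$ is a function of $\tilde\zeta_t$, so it is independent of $Y_{t-\delta-1}$. Its mean is half the left side of the second constraint. Therefore $\mathbb P^\star\in\mathbb B_{\delta+1}$.

**Positivity.** Feasibility implies $K>0$. Given $\xi_0$, the vector $(u_0,\dots,u_\delta)$ therefore has nonsingular covariance under (6). So does its surjective affine image $(\xi_{\delta+1},y_0)$. Since $\mathcal G_{\delta+1}\subset\sigma(\xi_0,y_0)$, we get $P=\operatorname{Cov}(\xi_{\delta+1}|\mathcal G_{\delta+1})>0$. Hence $\Sigma>0$.

**Upper bound.** Strict feasibility gives Lagrange multipliers $\Omega\ge0$ and $\mu\ge0$ for the two constraints. As $\Sigma>0$, the gradient of the Lagrangian vanishes there. Written as a quadratic form, this says that for every $\zeta=(\xi,u)$,
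$$
\|\mathcal E\zeta\|^2+\|\mathcal M\zeta\|_\Omega^2-\|\xi\|_\Omega^2
=\mu\big(\|u\|^2-\|u-H\xi\|^2_{K^{-1}}\big). \tag{8}
$$
Averaging over $\mathcal N(0,\Sigma)$ and using (7) yields $\bar J=\mu(\operatorname{tr}(U\Sigma U^\top)-q)$. Thus $\mu>0$, the second constraint is active, and
$$
\bar J=\mu(2c+\log\det K).
$$

Now run Algorithm 1 under any model in $\mathbb B$. For $\zeta=(\xi_t-\hat\xi_t,u_t)$ we have $\mathcal E\zeta=e_t$ and $\mathcal M\zeta=\xi_{t+1}-\hat\xi_{t+1}$. By (2) with $M=K^{-1/2}$, the right side of (8) has mean at most $\bar J$. Summing over $t$ gives assertion 1 with $\bar J$ in place of $J^\star$ and $b_0=\|\Omega\|$. Together with the lower bound, this shows $\bar J=J^\star$.

**Stability.** Write $\mathcal M=[\,F\ \ F_u\,]$ and $F_H=F+F_uH$. Then (7) reads $P=F_HPF_H^\top+F_uKF_u^\top$. Suppose $a^*F_H=\lambda a^*$ with $|\lambda|\ge1$. It follows that $a^*F_u=0$, and so
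$$
a^*(\mathcal A-\lambda X)-a^*G\mathcal C=0 .
$$
But $\operatorname{col}(\mathcal A-\lambda X,\mathcal C)$ is onto: set $x=0$, solve the first block row with $w$, and solve the others backward along the delay line, ending with $v$. Hence $a=0$, and $F_H$ is stable.

Finally, if $F\xi=\lambda\xi$ with $|\lambda|\ge1$, then (8) at $(\xi,0)$ forces $H\xi=0$. Thus $F_H\xi=\lambda\xi$, and $\xi=0$. ∎

*Remark 1.* Algorithm 1 and $\mathbb P^\star$ form a saddle point for every ambiguity set between $\mathbb B_{\delta+1}$ and $\mathbb B$. When $d\le1$, this includes $\mathbb B_1$. When $d\ge2$, assertion 1 still holds on $\mathbb B_1$, but we do not claim optimality over that smaller set.

*Remark 2.* The gains are computed offline from the whole model. Online, relaying each measurement along a shortest-path tree takes at most $Np$ numbers per directed link and time step. The lower bound also applies to protocols with shorter messages, including consensus and diffusion.

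## IV. Least favorable performance

### A. Value of the game

We now allow infinite delays. Let $z$ denote the unit delay, and let $\int$ denote the normalized integral over $|z|=1$. All series have real coefficients.

We use two classical results. The first is the Wiener–Masani theorem [18]. A spectral density $M$ that is bounded and boundedly invertible factors as $M=\Delta^*\Delta$, with $\Delta\in H^\infty$ and $\log\det(\Delta(0)^\top\Delta(0))=\int\log\det M$. The one-step prediction error covariance of a process with density $M$ has the same log-determinant. The second is Kronecker's theorem: $\sum_sE_sz^s$ is rational of McMillan degree at most $r$ if and only if its Hankel matrix $[E_{i+j+1}]_{i,j\ge0}$ has rank at most $r$.

A linear time-invariant (LTI) predictor has the form $\hat x_{k,t+1}=\sum_{s=0}^tL_{k,s}y_{t-s}$. The $l$th block column of $L_k(z)$ must be divisible by $z^{d_{lk}}$, and must vanish if $d_{lk}=\infty$. The map from $u$ to $e$ is
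$$
E=N^{-1/2}\operatorname{col}_k E_k,\qquad E_k=\big[\,(I-zL_kC)(I-zA)^{-1}B,\ \ -L_kD\,\big]. \tag{9}
$$
Let $\mathbb L$ be the set of such $E$ that lie in $H^2$. All other LTI predictors have infinite nominal cost.

Since $D$ is invertible, $E$ determines the $L_k$ coefficient by coefficient. Hence the affine set $\mathbb L$ is weakly closed. It contains a bounded element: run a stable observer on the sensors $\mathcal R_k$ with delay $d$, and multiply its output by $A^d$. Since $B$ is invertible, for $E\in\mathbb L$ the response to $x_0$ is square summable and does not affect $J$.

Let $\mathbb S$ be the convex set of bounded spectral densities $\Psi\ge I$ with
$$
\gamma(\Psi):=\int\big(\operatorname{tr}(\Psi-I)-\log\det\Psi\big)\le2c .
$$
Let $\mathbb P_\Psi$ be the model with $x_0=0$, stationary zero-mean Gaussian noise of density $\Psi$, and $\mathcal F_t=\sigma(u_s:-\infty<s<t)$. Its divergence per step is $\gamma(\Psi)/2$, so $\mathbb P_\Psi\in\mathbb B$. Define
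$$
f(E,\Psi)=\int\operatorname{tr}(E\Psi E^*),\qquad b(\Psi)=\min_{E\in\mathbb L}f(E,\Psi),\qquad \mathcal I_\theta(E)=-\int\log\det(I-\theta E^*E).
$$

**Proposition IV.1.** *For the predictor $g$ associated with $E\in\mathbb L$,*
$$
\sup_{\mathbb P\in\mathbb B}J(g,\mathbb P)=\sup_{\Psi\in\mathbb S}f(E,\Psi)=\rho(E):=\inf_{0<\theta<\|E\|_\infty^{-2}}\frac{2c+\mathcal I_\theta(E)}{\theta},
$$
*with $\rho(E)=\infty$ if $E$ is unbounded. If $E$ is rational, the infimum is attained at some $\theta$, and $\Psi_\theta=(I-\theta E^*E)^{-1}$ attains the supremum.*

*Proof.* Factor $I-\theta E^*E=\Delta^*\Delta$. Let $E_{[T]}$ and $\Delta_{[T]}$ be the associated lower triangular Toeplitz matrices with $T$ block rows. Parseval's identity gives
$$
\theta E_{[T]}^\top E_{[T]}+\Delta_{[T]}^\top\Delta_{[T]}\le I. \tag{10}
$$
Applying (2) at each step with $M=\Delta(0)$ yields $\theta J\le2c+\mathcal I_\theta(E)$. Also, $J(g,\mathbb P_\Psi)=f(E,\Psi)$. It remains to show that $\sup_{\mathbb S}f\ge\rho$.

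Direct substitution gives $\theta f(E,\Psi_\theta)=\gamma(\Psi_\theta)+\mathcal I_\theta(E)$. We are done if $\gamma(\Psi_\theta)=2c$ for some $\theta$.

Otherwise, by continuity, $\gamma(\Psi_\theta)<2c$ for all admissible $\theta$. Add to $\Psi_\theta$ a bounded density $\Xi\ge0$ with $\int\operatorname{tr}\Xi=2c-\gamma(\Psi_\theta)$. The sum lies in $\mathbb S$. Concentrating $\Xi$ on frequencies and directions where $E$ nearly attains its norm gives
$$
\sup_{\mathbb S}f\ge\frac{\gamma(\Psi_\theta)+\mathcal I_\theta(E)}\theta+(2c-\gamma(\Psi_\theta))\|E\|_\infty^2\ge\theta\|E\|_\infty^2\,\rho(E).
$$
Now let $\theta\uparrow\|E\|_\infty^{-2}$. For unbounded $E$, the densities $I+\Xi$ give an infinite supremum.

If $E$ is rational, its pointwise norm is Lipschitz on the circle. Hence $\int\operatorname{tr}\Psi_\theta$, and with it $\gamma(\Psi_\theta)$, diverges as $\theta\uparrow\|E\|_\infty^{-2}$. The first case therefore applies. ∎

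We also need finite horizons. Let $\mathbb L_T$ be the affine set of block lower triangular matrices that map $(u_0,\dots,u_{T-1})$ to $(e_0,\dots,e_{T-1})$ for some linear, possibly time-varying, predictor with $x_0=0$. A *corner* of such a matrix is the block with rows at times $\ge t$ and columns at times $<t$, for some $t$.

Let $\Psi_{[T]}$ be the covariance of $(u_0,\dots,u_{T-1})$ under $\mathbb P_\Psi$. Call a sequence $F_T\in\mathbb L_T$ *efficient* if
$$
\limsup_{T\to\infty} T^{-1}\operatorname{tr}(F_T\Psi_{[T]}F_T^\top)\le J^\star\quad\text{for every }\Psi\in\mathbb S .
$$

**Proposition IV.2.** *For every pattern, every model detectable for it and every $c>0$,*
$$
J^\star=\min_{\mathbb L}\rho=\sup_{\mathbb S}b=\sup_{\mathbb P\in\mathbb B}\inf_gJ(g,\mathbb P)<\infty ,
$$
*and the minimizer $E^\star$ is unique. If all corners of an efficient sequence have rank at most $r$, then $E^\star$ is rational of degree at most $r$.*

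*Proof.* The number $\bar b=\sup_{\mathbb S}b$ is finite because $\mathbb L$ has a bounded element. As $\Psi\ge I$, every minimizer of $f(\cdot,\Psi)$ lies in the weakly compact convex set $\{E\in\mathbb L:\|E\|_2^2\le\bar b\}$. The function $f$ is convex and weakly lower semicontinuous in $E$, and affine and continuous in $\Psi$. Sion's theorem [19] permits the exchange of minimum and supremum under these conditions. It gives $E^\star$ with $\rho(E^\star)=\bar b$, so $J^\star\le\bar b$.

Under $\mathbb P_\Psi$, the best predictor is the conditional mean, which is linear. Its error $e_t$ is the output of a polynomial $E^{(t)}$, the truncation at degree $t$ of a series of the form (9). Thus $\overline{\mathrm{MSD}}_{t+1}=f(E^{(t)},\Psi)\ge\|E^{(t)}\|_2^2$. Any weak limit of the $E^{(t)}$ satisfies (9) and the delay constraints coefficient by coefficient, so it lies in $\mathbb L$. Weak lower semicontinuity now gives, for every predictor,
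$$
\liminf_{t\to\infty}\overline{\mathrm{MSD}}_t\ge b(\Psi)\quad\text{under }\mathbb P_\Psi. \tag{11}
$$
This proves the equalities.

Let $F_T^\Psi\in\mathbb L_T$ correspond to these conditional means. Orthogonality and $\Psi_{[T]}\ge I$ give, in Frobenius norm,
$$
\|F_T-F_T^\Psi\|_F^2\le\operatorname{tr}(F_T\Psi_{[T]}F_T^\top)-\operatorname{tr}\big(F^\Psi_T\Psi_{[T]}(F_T^{\Psi})^\top\big).
$$
For an efficient sequence, (11) bounds the right side by $(J^\star-b(\Psi))T+o(T)$. The sequence $E^\star_{[T]}$ is efficient, and $b(\Psi)$ can be arbitrarily close to $J^\star$. Hence every efficient sequence satisfies
$$
\|F_T-E^\star_{[T]}\|_F^2=o(T). \tag{12}
$$
Applied to a second LTI minimizer, this proves uniqueness.

Finally, fix $h$. Consider the submatrices with rows at times $[jh,(j+1)h)$ and columns at times $[(j-1)h,jh)$. There are about $T/h$ of them, and they are disjoint. In $F_T$ they have rank at most $r$. In $E^\star_{[T]}$ each equals the leading $h\times h$ block Hankel matrix of $E^\star$, with its block columns reversed. By (12), that matrix is a limit of matrices of rank at most $r$. As $h$ is arbitrary, Kronecker's theorem applies. ∎

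### B. When the minimax predictor is Kalman-like

Call a predictor *finite-dimensional linear* if $\operatorname{col}_k\hat x_{k,t+1}$ is the output of a finite-dimensional linear system driven by $y_t$ from a deterministic initial state. Its coefficients may vary with time.

**Theorem IV.3.**

1. *Suppose the pattern is nested, with $m$ distinct sets $\mathcal R_k$. For every detectable model and every $c>0$, the LTI minimax predictor is stable and rational, of degree at most $m\nu$. It forms a saddle point with a Gaussian model whose noise has a rational spectral density.*
2. *Suppose the pattern is not nested. Then there are a model (1), with $p=1$ and nilpotent $A$, and a tolerance $c>0$ for which no finite-dimensional linear predictor is minimax.*

For a directed graph with unrestricted relaying, the pattern is nested exactly when, of any two nodes, at least one can reach the other.

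*Proof of assertion 1.* We construct an efficient sequence and bound the ranks of its corners.

**An efficient sequence.** For each $T$, choose $\theta$ with $(2c+\mathcal I_\theta(E^\star))/\theta\le J^\star+1/T$. Let $F=F_T$ minimize $-\log\det M$, where $M=I-\theta F^\top F$, over the $F\in\mathbb L_T$ with $M>0$. This domain is bounded and contains $E^\star_{[T]}$, and the objective diverges at its boundary. So a minimizer exists, and (10) gives $-\log\det M\le T\mathcal I_\theta(E^\star)$.

For $\Psi\in\mathbb S$ we have
$$
\operatorname{tr}(M\Psi_{[T]}-I)\ge\log\det(M\Psi_{[T]}),\qquad \log\det\Psi_{[T]}\ge T\int\log\det\Psi .
$$
Therefore $\theta\operatorname{tr}(F\Psi_{[T]}F^\top)\le T(2c+\mathcal I_\theta(E^\star))$, and the sequence is efficient.

**Ranks of the corners.** Give $\mathbf u=(u_0,\dots,u_{T-1})$ the law $\mathcal N(0,M^{-1})$. The first-order condition for $F$ says that each node's error is orthogonal to the data from which it is computed.

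Fix $t$, and use subscripts $-$ and $+$ for times $<t$ and $\ge t$. Then $e_+=F_{+-}u_-+F_{++}u_+$. Since $\mathbb E[M\mathbf u\mathbf u^\top]=I$,
$$
u_+-\theta F_{++}^\top e_+\ \text{ is orthogonal to }u_- . \tag{13}
$$

List the distinct sets as $\mathcal R^1\supset\dots\supset\mathcal R^m$. Say that node $k$ has level $j$ if $\mathcal R_k=\mathcal R^j$. Let $\mathcal Y^0$ be the span of the entries of $u_-$. For $j\ge1$, let $\mathcal Y^j$ be the span of the entries of $y_{l,s}$ with $l\in\mathcal R^j$ and $s<t-\delta$. These spaces decrease with $j$. At a node of level $j$, every entry of $e_+$ has two properties:

- it is orthogonal to $\mathcal Y^j$;
- it is the sum of a linear function of $\xi_t$, an element of $\mathcal Y^j$, and the matching entry of $F_{++}u_+$.

Let $\Pi_j$ be the orthogonal projection onto $\mathcal Y^{j-1}\ominus\mathcal Y^j$. It annihilates the entries of $e_+$ at levels $<j$. Stack the remaining entries in $e'$, and the matching rows of $F_{++}$ in $F'$. By (13), $\Pi_ju_+=\theta F'^\top\Pi_je'$. The second property then gives, for some matrix $Z$,
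$$
(I-\theta F'F'^\top)\,\Pi_je'=Z\,\Pi_j\xi_t .
$$
The matrix on the left is invertible because $M>0$. Hence the entries of $\Pi_je_+$ span a space of dimension at most $\nu$.

All entries of $e_+$ are orthogonal to $\mathcal Y^m$. If $\Pi$ projects onto $\mathcal Y^0$, the entries of $\Pi e_+=\sum_j\Pi_je_+$ therefore span at most $m\nu$ dimensions. By (13) again,
$$
F_{+-}u_-=(I-\theta F_{++}F_{++}^\top)\,\Pi e_+ .
$$
As $u_-$ has nonsingular covariance, $\operatorname{rank}F_{+-}\le m\nu$. By Proposition IV.2, $E^\star$ has degree at most $m\nu$. It is stable because it lies in $H^2$. By (9), both statements also hold for $\operatorname{col}_kL_k$.

**Saddle point.** Take $\theta$ and $\Psi_\theta$ for $E^\star$ from Proposition IV.1. If $Z\in\mathbb L-\mathbb L$ is bounded, then $s\mapsto\mathcal I_\theta(E^\star+sZ)$ has a local minimum at zero, since $E^\star$ minimizes $\rho$. Thus
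$$
\int\operatorname{tr}(E^\star\Psi_\theta Z^*)=0 .
$$
The bounded elements are dense in $\mathbb L-\mathbb L$. Indeed, this space is invariant under scalar $H^\infty$ multipliers. If $h_j$ is the outer function with $|h_j|=\min(1,j/\|Z\|)$ and $h_j(0)>0$, then $h_jZ$ is bounded and tends to $Z$ in $H^2$. Hence $b(\Psi_\theta)=f(E^\star,\Psi_\theta)=J^\star$, and (11) completes the proof. ∎

*Proof of assertion 2.* There are two sensors, labeled 1 and 2, each reaching a node that the other does not reach. Give a node type $0,1,2$ or $3$ according as it is reached by neither, only the first, only the second, or both. Let $\alpha_i$ be the fraction of nodes of type $i$, so $\alpha_1,\alpha_2>0$. Choose $a\in(0,1)$ with
$$
2\alpha_0\ne a(1-a)(\alpha_1+\alpha_2). \tag{14}
$$

**The model.** Put $h=d+1$ and consider
$$
\begin{aligned}
s_{0,t+1}&=\sqrt{a/(1-a)}\;w_{0,t},\\
s_{i,t+1}&=s_{i-1,t}+\epsilon w_{i,t}\qquad(1\le i\le d+h),\\
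r_{t+1}&=s_{d,t}+s_{d+h,t}+\epsilon w_{d+h+1,t}.
\end{aligned}
$$
Let $y_{l,t}=s_{0,t}+v_{l,t}$ for $l=1,2$, and $y_{l,t}=v_{l,t}$ otherwise. For $\epsilon\ne0$, the state $x=(\epsilon s_0,\dots,\epsilon s_{d+h},r)$ gives a model (1) with nilpotent $A$ and invertible $B$.

The transfer matrix $\mathsf X_\epsilon$ from $u$ to $x_{t+1}$ is polynomial in $z$ and $\epsilon$. The transfer matrix $\mathsf Y$ from $u$ to $y$ does not depend on $\epsilon$, and $\mathsf Y\mathsf Y^*$ is constant and positive definite. We have $E_k=\mathsf X_\epsilon-L_k\mathsf Y$.

Let $\mathcal P_k$ retain those Fourier coefficients that the pattern permits in $L_k$. Consider the equations
$$
\mathcal P_k\big[E_k(I-\theta E^*E)^{-1}\mathsf Y^*\big]=0,\qquad k=1,\dots,N, \tag{15}
$$
in the Banach space of admissible $L$ with absolutely summable coefficients. At $\theta=0$ they are affine in $L$. Their linear part acts at each lag through a principal submatrix of $\mathsf Y\mathsf Y^*$, so it is boundedly invertible. The analytic implicit function theorem gives a locally unique solution $L(\theta,\epsilon)$, analytic near $(0,0)$.

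For small $\theta,\epsilon>0$, put $\Psi=(I-\theta E^*E)^{-1}$ and $c=\gamma(\Psi)/2>0$. Equation (15) says that $f(E,\Psi)=b(\Psi)$. Hence
$$
\rho(E)\le\frac{2c+\mathcal I_\theta(E)}\theta=f(E,\Psi)\le J^\star,
$$
and $E=E^\star$ for this tolerance.

The linear part of a finite-dimensional linear minimax predictor would give an efficient sequence whose corners have bounded rank. By Proposition IV.2, it suffices to find small $\theta,\epsilon>0$ for which $L(\theta,\epsilon)$ is irrational.

Suppose there are none. By Baire's theorem, the Hankel rank of $L$ is bounded on an open set of parameters. The Hankel minors are analytic, so the same bound holds near $(0,0)$, and in particular at $\epsilon=0$. We derive a contradiction from this.

**Reduction at $\epsilon=0$.** Let $\mathsf Z$ be the transfer matrix from $u$ to $(s_0,y_1,y_2)$, with entries indexed by $0,1,2$. Then
$$
(\mathsf Z\mathsf Z^*)^{-1}=\Gamma:=\begin{bmatrix}1+1/a&-1&-1\\-1&1&0\\-1&0&1\end{bmatrix}.
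$$
Put $\lambda=z^h$. We seek a solution in which, at a node of type $i$, only the last row of $E_k$ is nonzero and equals $z^d\mathsf e_i(\lambda)\mathsf Z$. Here
$$
\mathsf e_i=(1+\lambda,\ -k_{i1}(\lambda),\ -k_{i2}(\lambda)),
$$
with $k_{il}=0$ if sensor $l$ does not reach type $i$.

For a finite delay, the lag $d+hj$ is permitted exactly when $j\ge0$. Thus (15) reduces to the following condition: whenever $l\in\{1,2\}$ reaches type $i$, entry $l$ of
$$
\mathsf e_i\Big(\Gamma-\theta\sum_j\alpha_j\mathsf e_j^*\mathsf e_j\Big)^{-1} \tag{16}
$$
contains only negative powers of $\lambda$. The same implicit function argument solves this system. By uniqueness, its solution gives $L(\theta,0)$. At $\theta=0$ we have $\mathsf e_i=(1+\lambda)\mathsf e_i^0$ with constant rows, among them
$$
\mathsf e_0^0=(1,0,0),\qquad\mathsf e_1^0=(1,-a,0),\qquad\mathsf e_2^0=(1,0,-a).
$$

Expand the inverse in (16) as a geometric series. Induction shows that the coefficient of $\theta^j$ in $\mathsf e_i$ is a polynomial in $\lambda$ of degree at most $j+1$. Indeed, each factor $\theta\mathsf e^*\mathsf e$ raises the degree in $\lambda$ by no more than it raises the order in $\theta$. Equality requires taking from $\mathsf e^*$ its term of order zero in both variables.

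Let $\bar{\mathsf e}_i(\eta)$ be the formal series whose $j$th coefficient is the coefficient of $\theta^j\lambda^{j+1}$ in $\mathsf e_i$. Collecting these terms in (16) shows that entry $l$ of
$$
\bar{\mathsf e}_i\,\bar\Gamma^{-1},\qquad \bar\Gamma=\Gamma-\eta\sum_j\alpha_j(\mathsf e_j^0)^\top\bar{\mathsf e}_j, \tag{17}
$$
vanishes whenever $l$ reaches type $i$. Write $\bar{\mathsf e}_1=(1,-\kappa_1,0)$ and $\bar{\mathsf e}_2=(1,0,-\kappa_2)$, where $\kappa_1(0)=\kappa_2(0)=a$.

The series $\kappa_1=\sum_j\kappa_{1,j}\eta^j$ is rational. To see this, note that the Hankel matrix of $k_{11}$ is a submatrix of that of $L(\theta,0)$, so it has bounded rank. Its $(i,j)$ entry is $\theta^{i+j}(\kappa_{1,i+j}+O(\theta))$. Divide row $i$ by $\theta^i$ and column $j$ by $\theta^j$, and let $\theta\to0$.

**The contradiction.** By (17), $\bar{\mathsf e}_i$ lies in the span of row $0$ of $\bar\Gamma$ and the rows of the sensors that do not reach type $i$. In particular, $\bar{\mathsf e}_3$ is a multiple of row $0$. Deleting the term $j=3$ from $\bar\Gamma$ therefore leaves these spans unchanged. With $\beta_j=\alpha_j\eta$, the resulting matrix is
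$$
\begin{bmatrix}
1+1/a-\beta_0-\beta_1-\beta_2&\beta_1\kappa_1-1&\beta_2\kappa_2-1\\
a\beta_1-1&1-a\beta_1\kappa_1&0\\
a\beta_2-1&0&1-a\beta_2\kappa_2
\end{bmatrix}.
$$
Eliminate the last entry of row $0$ using row $2$. The result must be proportional to $\bar{\mathsf e}_1$, so
$$
\frac1{\kappa_1}=1+\frac1a-\beta_0-\beta_2-(1-a\beta_2)\frac{1-\beta_2\kappa_2}{1-a\beta_2\kappa_2}.
$$
The same equation holds with the indices 1 and 2 exchanged. For $\{i,j\}=\{1,2\}$, set
$$
\chi_i=\frac1{\kappa_i}-a\beta_i,\qquad \pi_i=(1-a)\beta_i(1-a\beta_i),\qquad \sigma_i=\frac1a-\beta_0-a\beta_i-(1-a)\beta_j .
$$
The two equations become $\chi_i=\sigma_i+\pi_j/\chi_j$. Since $\kappa_1$ is rational, so are $\chi_1$, $\chi_2$ and $\omega=\chi_1\chi_2$. Moreover,
$$
\omega^2-(\sigma_1\sigma_2+\pi_1+\pi_2)\,\omega+\pi_1\pi_2=0 .
$$

This equation is monic with polynomial coefficients and has a rational root, so both roots are polynomials in $\eta$. Their sum has degree at most two and their product has degree four. Hence both have degree two. As $\omega$ divides $\pi_1\pi_2$ and $\omega(0)=a^{-2}$, we must have
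$$
\omega=a^{-2}(1-a\beta_1)(1-a\beta_2),
$$
and the other root is a multiple of $\eta^2$. Comparing coefficients of $\eta$ in the sum of the roots gives
$$
-\frac{\alpha_1+\alpha_2}{a}=-\frac{2\alpha_0+\alpha_1+\alpha_2}{a}+(1-a)(\alpha_1+\alpha_2).
$$
This contradicts (14). ∎

### C. Optimality of diffusion under large deviations

Suppose that $C_k=C_1$ and $D_k=D_1$ for all $k$, with $(A,C_1)$ detectable. Apply Theorem III.1 to the single sensor $(C_1,D_1/\sqrt N)$ without delay. Let $J_0$ be its value and $G$ its gain, so that $F=A-GC_1$ is stable.

Let $W=[w_{lk}]$ be a symmetric stochastic matrix supported on the communication graph, with eigenvalues $\lambda_1=1$ and $|\lambda_i|<1$ for $i\ge2$. Every connected undirected graph with self-loops has such a matrix. Consider the diffusion filter, started from zero,
$$
\psi_{k,t+1}=A\hat x_{k,t}+G\sum_lw_{lk}(y_{l,t}-C_1\hat x_{k,t}),\qquad \hat x_{k,t+1}=\sum_lw_{lk}\psi_{l,t+1}. \tag{18}
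$$
As in [1], each node transmits only its measurement and its intermediate prediction. We analyze (18) in the eigenbasis of $W$, as in [3].

**Proposition IV.4.** *Under these assumptions, $J^\star\ge J_0$ for every pattern, and the filter (18) satisfies*
$$
\sup_{\mathbb B}J\le J_0\Big(1+\frac p{2c}\sum_{i=2}^N\log\frac1{1-\lambda_i^4}\Big).
$$

*Proof.* The average output is $\bar y_t=C_1x_t+D_1\bar v_t/\sqrt N$, where $\bar v_t=N^{-1/2}\sum_kv_{k,t}$. Let $(x_0,w,\bar v)$ follow the least favorable single-sensor model, and keep the orthogonal noise components nominal and independent. This model lies in $\mathbb B$, and the differences $y_k-\bar y$ are independent of $(x,\bar y)$. Hence $J^\star\ge J_0$.

In an orthonormal eigenbasis of $W$, the error transfer matrix of (18) is block diagonal. The first block is the single-sensor minimax error $\bar E$. The others are $\lambda_i^2R(\lambda_iz)$, where
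$$
R(z)=-N^{-1/2}(I-zF)^{-1}GD_1
$$
is the block of $\bar E$ acting on $\bar v$. By the maximum principle, block $i$ has norm at most $\lambda_i^2\|\bar E\|_\infty$.

By Proposition IV.1, there is $\theta<\|\bar E\|_\infty^{-2}$ with $\theta J_0=2c+\mathcal I_\theta(\bar E)$. For $i\ge2$, block $i$ adds at most $-p\log(1-\lambda_i^4)$ to $\mathcal I_\theta$. Since $1/\theta\le J_0/(2c)$, Proposition IV.1 gives the bound. ∎

## V. Example

Take a ring of $N\ge4$ nodes, a tolerance $c\ge1$, and
$$
A=\begin{bmatrix}0&0\\\sqrt N&0\end{bmatrix},\qquad B=C_k=D_k=I_2 .
$$
The state is observable at every node.

**The filter (18).** The predictor $A\bar y_t$ has a constant error transfer matrix with squared singular values $1$ and $2$. Proposition IV.1 with $\theta=1/4$ gives $J_0\le8c+4\log(8/3)\le12c$.

Use the weights $(1/4,1/2,1/4)$. The nontrivial eigenvalues of $W$ are $\cos^2(\pi j/N)$ for $1\le j<N$. Since $\prod_{j=1}^{N-1}\sin(\pi j/N)=N2^{1-N}$, the sum in Proposition IV.4 is at most $2N\log2$. Therefore
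$$
\sup_{\mathbb B}J\le12c+17N. \tag{19}
$$

**The filter of [1].** With $\mathcal N_k$ the three-node neighborhood of $k$, it computes
$$
\begin{aligned}
\psi_{k,t+1}&=A\hat x_{k,t}+A(V_{k,t}^{-1}+3I)^{-1}\sum_{l\in\mathcal N_k}(y_{l,t}-\hat x_{k,t}),\\
P_{k,t+1}&=A(V_{k,t}^{-1}+3I)^{-1}A^\top+I,\qquad V_{k,t+1}=(P_{k,t+1}^{-1}-\theta_{k,t}I)^{-1},
\end{aligned}
$$
followed by convex combinations of the $\psi_{l,t+1}$. Every choice of local tolerances gives $0\le\theta_{k,t}<\|P_{k,t+1}\|^{-1}$.

For $t\ge1$, the first component of $\hat x_{k,t}$ is zero, and $V_{k,t}$ is diagonal and at least $I$. For $t\ge2$, the diagonal entries of $P_{k,t}$ are therefore $1$ and a number at least $1+N/4\ge2$. It follows that $(V_{k,t})_{11}<2$. So the second component of $\psi_{k,t+1}$ gives total weight less than $6\sqrt N/7$ to the first components of the measurements.

Now add the constant bias $\sqrt{2c}$ to the first component of $w_t$. This model belongs to $\mathbb B_1$. At every node, the second component of the error eventually has mean at least $\sqrt{2cN}/7$, whatever the combination weights. Hence
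$$
\sup_{\mathbb B_1}J\ge\frac{2cN}{49}. \tag{20}
$$

The ratio of (20) to (19) is at least $\min(c,N)/711$, and the comparison holds for both $\mathbb B_1$ and $\mathbb B$. The cause is that the locally designed predictors all shrink toward the same prior, so a single bias affects all of them. Relying more on the measurements spreads the errors over different sensor noises, and the opponent must divide its budget among these.

## VI. Conclusions

We have solved the long-run minimax prediction game (3) for detectable models with nondegenerate noise and networks constrained by delays. Strongly connected networks admit a Kalman-like solution obtained by convex programming. Nestedness is the exact condition for a finite-dimensional linear solution to exist for all such models and tolerances. For identical sensors on a connected undirected graph, diffusion approaches the minimax cost as the tolerance grows, provided that its gain is designed for the network as a whole. Two questions remain open: the value of the game over $\mathbb B_1$ when delays exceed one step, and the optimal protocol when message sizes are limited.

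## References

[1] M. Zorzi, "Distributed Kalman filtering under model uncertainty," *IEEE Trans. Control Netw. Syst.*, vol. 7, pp. 990–1001, 2020. arXiv:1907.06049.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion strategies for distributed Kalman filtering and smoothing," *IEEE Trans. Autom. Control*, vol. 55, pp. 2069–2084, 2010.

[3] R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, "Distributed Kalman filtering based on consensus strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[4] B. C. Levy and R. Nikoukhah, "Robust least-squares estimation with a relative entropy constraint," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] B. C. Levy and R. Nikoukhah, "Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance," *IEEE Trans. Autom. Control*, vol. 58, pp. 682–695, 2013.

[6] R. K. Boel, M. R. James, and I. R. Petersen, "Robustness and risk-sensitive filtering," *IEEE Trans. Autom. Control*, vol. 47, pp. 451–461, 2002.

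[7] A. Emanuele, F. Gasparotto, G. Guerra, and M. Zorzi, "Robust distributed Kalman filtering: On the choice of the local tolerance," *Sensors*, vol. 20, no. 11, 2020.

[8] D. Ghion and M. Zorzi, "Robust distributed Kalman filtering with event-triggered communication," arXiv:2209.04219, 2022.

[9] M. Fochesato, L. Falconi, M. Zorzi, A. Ferrante, and J. Lygeros, "Distributionally robust LQG with Kullback-Leibler ambiguity sets," arXiv:2505.08370, 2025.

[10] T. Kargin, J. Hajar, V. Malik, and B. Hassibi, "Distributionally robust Kalman filtering over finite and infinite horizon," arXiv:2407.18837, 2024.

[11] J. C. Krainak, J. L. Speyer, and S. I. Marcus, "Static team problems," Parts I and II, *IEEE Trans. Autom. Control*, vol. 27, 1982.

[12] N. Matni, "Distributed control subject to delays satisfying an $H_\infty$ norm bound," arXiv:1402.1559, 2014.

[13] C. W. Scherer, "Structured $H_\infty$-optimal control for nested interconnections: A state-space solution," *Systems Control Lett.*, vol. 62, pp. 1105–1113, 2013.

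[14] L. Lessard, "State-space solution to a minimum-entropy $H_\infty$-optimal control problem with a nested information constraint," arXiv:1403.5020, 2014.

[15] A. Megretski, "H-infinity optimal decentralized matching model is not always rational," arXiv:1305.5856, 2013.

[16] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[17] P. Diamond, I. Vladimirov, A. Kurdjukov, and A. Semyonov, "Anisotropy-based performance analysis of linear discrete time invariant control systems," *Int. J. Control*, vol. 74, 2001.

[18] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
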